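# High-Dimensional Generation via Low-Dimensional Drifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting Models train a one-step generator by comparing real and generated batches in many features of a frozen encoder. Low-dimensional features do not determine the distribution of an image, so zero drift cannot certify that the data have been learned. In this paper, we prove that the training dynamics supply what the loss lacks: repulsion in the features controls the entropy of the whole image. We analyze the minibatch Laplace-kernel field, with noise-augmented features and an unconstrained generator. With multi-scale, multi-location features, drifting from white noise learns every smooth Markov random field, at any coupling strength, to KL divergence $\varepsilon$ per pixel. The batch size and the number of steps are independent of the resolution. With the features of an accurate masked autoencoder and a noise curriculum, drifting learns *every* distribution on $n$ bits to total variation $\varepsilon$, with batch size and number of steps polynomial in $n/\varepsilon$.

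## 1 Introduction

A Drifting Model [1] evolves the generated distribution $q$ during training. Each sample is attracted by nearby samples of the data distribution $p$ and repelled by nearby generated samples. Existing theory mostly studies a kernel on the whole sample space, where estimating the field suffers from the curse of dimensionality.

On images, the method is used differently. Deng et al. [1] compute one field per scale and location of a frozen encoder, and obtain their best results with a masked autoencoder (MAE). They could not train on ImageNet without an encoder. They also point out a risk: the generator may *exploit* the encoder, by differing from the data in ways that no feature records. Their identifiability argument does not address this risk at the feature level, since it rests on the raw-space field.

No analysis of equilibria can remove the risk. A distribution with almost no diversity can match the data exactly in every patch. The question is whether *training* leads to such distributions.

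In this paper, we show that for suitable features it does not. The normalized mean-shift field estimates a difference of feature scores, and a feature score is a conditional expectation of the full score. This lets us follow the entropy of the entire image, although the algorithm never observes it. We obtain two guarantees on the joint distribution.

**Multi-location features (Theorem 4.2).** Drifting on overlapping patches creates very little structure that the patches cannot see. As a result, it learns every smooth local random field to KL divergence $\varepsilon$ per pixel, with all hyper-parameters independent of the resolution. We assume no mixing, log-concavity or warm start, and no Markov property of $q$.

**Masked features (Theorem 5.2).** Drifting a masked pixel never increases the full KL divergence exactly when the encoder is sufficient for predicting that pixel. With approximately sufficient features and a noise curriculum, drifting learns in total variation. The cost is polynomial for every distribution, given an accurate masked predictor. It is quasi-polynomial, with no pre-training, for Ising models at all temperatures above the critical one.

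Both theorems account for finite batches, finite steps and a positive kernel temperature. They treat the generator as an unconstrained function, and their constants are far from practical.

## 2 Related Work

**Theory of Drifting.** The relation between mean shift and scores at small temperature appears in [1, 3]. Lee and Chun [2] prove that a Laplace field vanishing everywhere forces $p=q$. Stéphanovitch and Aamari [4] prove exponential convergence of a multi-bandwidth population flow, for targets near a uniform or Gaussian law. Balasubramanian [5] bounds finite-particle residual drifts, with a conditional rate $N^{-1/(d+4)}$ in ambient dimension $d$ for a conservative field. In [6], an encoder aligned with a given discrepancy is shown to remove a signal-to-noise barrier of pixel kernels. To our knowledge, no earlier result bounds the error of the joint distribution when the drift is computed only in low-dimensional features.

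**Feature Matching.** Generators of low diversity can fool any small discriminator class [7]. Local discriminators suffice if the generator shares the graphical structure of the data [8], which drifting does not preserve. Bruna and Mallat [9] bound the entropy of gradient-descent texture synthesis from below, and [10] studies its loss of entropy.

**Local and Score-based Samplers.** Locality reduces the cost of diffusion models [11] and of Stein variational methods [12]. Diffusion models sample general distributions given an accurate score [13]. Corollary 5.3 is a counterpart of the last result for drifting, under a stronger error norm.

**Entropy Methods.** We use several known ideas. Projections of scores underlie proofs of entropy subadditivity [14]. Smoothing both the samples and the query is the regularization of the blob method [15]. Our treatment of a slowly moving target parallels the action bound for annealed Langevin dynamics [16], and the exponential-moment error condition follows [17]. The masked predictor we use is a blind-spot denoiser [18].

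## 3 Drifting and Entropy

### 3.1 Training with Frozen Features

An image is a point $x\in\mathbb T^n$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Densities are relative to the uniform law, which we call *white noise*. We write $H(q)=-\int q\log q$. The letter $C$ denotes absolute constants.

**Views.** A *view* $j$ consists of a block of pixels $B_j$ and an optional *context* $c_j$, which is a measurable function of the pixels outside $B_j$:
$$z_j(x)=(x_{B_j},c_j(x))\in\mathbb T^{d_j}.$$
Each view is augmented with independent additive noise $\xi$ of level $\sigma<1/2$. With probability $1-\sigma$, the coordinates of $\xi$ are drawn independently from a fixed smooth bump rescaled to $[-\sigma,\sigma]$. Otherwise, $\xi$ is uniform. Its density $\chi$ satisfies $\chi\ge\sigma$ and $\|\partial_i\chi\|_{L^1}\le C/\sigma$.

The feature is $\phi_j(z_j+\xi)$, where $\phi_j$ is any frozen $C^2$ map into a Euclidean space with
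$$\|\phi_j'\|,\ \|\phi_j''\|\le A,\qquad \|\phi_j(z)-\phi_j(z')\|\ge \operatorname{dist}(z,z')/A .$$
For example, applying $(\cos,\sin)$ to each coordinate gives $A=2$.

**Drifting Field.** Each step draws $N$ fresh positives from $p$ and $N$ fresh negatives from $q$. Let $y_l^{\pm}$ be their features in view $j$. The field of [1], with softmax over samples, is
$$V_j(z)=\sum_l k_l^+(z)\,y_l^+-\sum_l k_l^-(z)\,y_l^-,\qquad k^\pm(z)=\operatorname{softmax}_l\big(-\|\phi_j(z)-y_l^\pm\|/\tau\big).$$

**Training Step.** We use the stop-gradient loss of [1], with weight $w_j/(2(d_j+1)\tau^2)$ on view $j$ and no gradient through contexts. A gradient step of size $h$ on the generator's output is
$$f_{t+1}(\epsilon)=f_t(\epsilon)+h\,\widehat W(f_t(\epsilon)),\tag{1}$$
$$\widehat W(x)=\sum_j w_j\,\mathbb E_\xi\,\widehat U_j(z_j(x)+\xi),\qquad \widehat U_j=\frac{[\phi_j'^{\,\top}V_j]_{B_j}}{(d_j+1)\tau^2}.$$
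Vectors indexed by $B_j$ are extended by zero. The law $q_t$ of $f_t(\epsilon)$ is random, because it depends on past batches.

### 3.2 The Mean Field

Let $\tilde p_j$ and $\tilde q_j$ be the densities of $z_j(x)+\xi$ under $p$ and $q$. Define
$$a_j=\nabla_{B_j}\log\tilde p_j,\qquad b_j=\nabla_{B_j}\log\tilde q_j,\qquad s_j=a_j-b_j .$$

**Lemma 3.1.** *For all $p$ and $q$, all $\tau\le1$, and $d=d_j$,*
$$\sup_z\big|\mathbb E_{\rm batch}\widehat U_j(z)-s_j(z)\big|\le(2Ad/\sigma)^{Cd}\big(\tau+\tau^{-d-2}N^{-1/2}\big).$$

The proof is in Appendix A.1. The bound involves the dimension of one view, and not $n$. On average, training therefore follows the *mean field*
$$W(x)=\sum_jw_j\,\mathbb E_\xi\,s_j(z_j(x)+\xi).$$

A dot will denote the first-order change under $x\mapsto x+hW(x)$. Thus $\dot H=\mathbb E_q\operatorname{div}W$, and $K=\mathrm{KL}(q\|p)$ has $\dot K=-\mathbb E_q[\operatorname{div}W+W\cdot\nabla\log p]$. Below, $x\sim q$, and $a_j,b_j,s_j$ are evaluated at $z_j(x)+\xi$.

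**Proposition 3.2.** *For smooth positive $p$ and any $q$ of finite entropy,*
$$\dot H=-\sum_jw_j\,\mathbb E[s_j\cdot b_j],\tag{2}$$
$$\dot K=-\sum_jw_j\,\mathbb E|s_j|^2+\sum_jw_j\,\mathbb E\big[s_j\cdot(a_j-\nabla_{B_j}\log p(x))\big].\tag{3}$$

*Proof.* The context $c_j$ does not depend on $x_{B_j}$. So view $j$ contributes $w_j\int\tilde q_j\operatorname{div}_{B_j}s_j$ to $\mathbb E_q\operatorname{div}W$. Integration by parts gives (2). Substituting $b_j=a_j-s_j$ into $\dot K$ gives (3). $\square$

Intuitively, the features must describe the score of the *data*, but they need not describe the score of the *model*. The latter does not appear in (3), however complicated $q$ has become.

## 4 Multi-scale, Multi-location Features

Let the pixels form a periodic $D$-dimensional grid whose side is a power of two. The views are patches, with no context. We fix probabilities $\lambda_r$ on finitely many powers of two, none larger than the side of the grid. Every cube $B$ of side $r$, at every location, has weight $w_B=\lambda_r r^{-D}$. Then $\sum_{B\ni i}w_B=1$ for each pixel $i$.

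The *effective patch size* $\bar r$ is defined by $1/\bar r=\sum_r\lambda_r/r$. Equal weights on $S$ scales give $\bar r\ge S/2$.

### 4.1 Hidden Information

**Zero Drift Is Not Enough.** Let $p$ be white noise and let $r$ be the largest patch side. Draw one white-noise tile of side $r$, repeat it periodically, and perturb each pixel independently within an arc of relative length $\vartheta$. Every patch of this image is exactly uniform, so $W=0$. Yet $\mathrm{KL}(q\|p)\ge(n-r^D)\log\frac1{2\vartheta}$, since one tile confines every other pixel to an arc of relative length $2\vartheta$.

We measure such exploitation by the *hidden information*
$$G(q)=\sum_Bw_BH(\tilde q_B)-H(q).$$
It is the amount by which the patches overstate the entropy of the image. It is nonnegative, because entropy is subadditive and noise increases it. It vanishes for white noise, and it equals $\mathrm{KL}(q\|p)$ in the example.

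Its growth is governed by a quantity that does not involve $q$:
$$\Omega=\sup_x\sum_Bw_B\,\mathbb E_\xi\big|a_B(x_B+\xi)-\nabla_B\log p(x)\big|^2 .$$

**Proposition 4.1.** *For every smooth positive $p$ and every $q$ of finite entropy, $\dot G\le\Omega/4$.*

*Proof.* For each pixel $i$, draw a patch $B\ni i$ with probability $w_B$, and draw $\xi$. Let $\alpha_i$ and $\beta_i$ be the $i$-th components of $a_B$ and $b_B$ at $x_B+\xi$. Then $W_i(x)=\mathbb E[\alpha_i-\beta_i\mid x]$. By (2),
$$\dot H(q)=-\sum_i\mathbb E[\beta_i(\alpha_i-\beta_i)].$$
Differentiating $\tilde q_B(z)=\mathbb E_q\chi(z-x_B)$ along $W$ and integrating by parts gives
$$\sum_Bw_B\dot H(\tilde q_B)=-\sum_i\mathbb E[\beta_iW_i(x)].$$
Subtracting, and using $\operatorname{Cov}(\alpha,\beta)-\operatorname{Var}\beta\le\frac14\operatorname{Var}\alpha$, we obtain
$$\dot G=\sum_i\mathbb E\operatorname{Cov}(\beta_i,\alpha_i-\beta_i\mid x)\le\frac14\sum_i\mathbb E\operatorname{Var}(\alpha_i\mid x).$$
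Each variance is at most $\mathbb E[(\alpha_i-\partial_i\log p(x))^2\mid x]$, and these sum to at most $\Omega$. $\square$

In particular, repulsion alone never creates hidden information. It can only arise when the patches containing a pixel disagree about where the *data* pull it.

### 4.2 Learning at Every Resolution

For $L\ge1$, we call a smooth positive density $p$ *$L$-local* if, for some function $J$ on the grid,
$$|\partial_i\log p|\le L,\qquad|\partial_i\partial_{i'}\log p|\le J(i-i'),\qquad\sum_uJ(u)(1+|u|_1)\le L .$$
This includes every finite-range Markov random field with potentials bounded in $C^2$. The couplings may be strong, frustrated and non-stationary.

**Theorem 4.2.** *Fix $D$, $L$, $A$, the weights $\lambda$, and a power of two $M$. Let $\Gamma=\exp(\pi LM^D)$. There are $\sigma,\tau,N$ and $h\le 1$, depending only on these quantities, with the following property. For every grid, every $L$-local $p$, every $q_0$ of finite entropy, and every step $t$, with $T=ht$,*
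$$\frac{\mathbb E\,\mathrm{KL}(q_t\|p)}n\le\frac{G(q_0)}n+e^{-T/(2\Gamma)}\frac{\mathrm{KL}(q_0\|p)}n+\frac{10L}M+\frac{11L^2(T+\Gamma+1)}{\bar r}.\tag{4}$$
*Consequently, if $\bar r\ge r_0(\varepsilon,L,D)$, drifting from white noise reaches $\mathbb E\,\mathrm{KL}(q_t\|p)\le\varepsilon n$, with a batch size and a number of steps that do not depend on $n$.*

The proof is in Appendix A.2. The example in Section 4.1 shows why the term $G(q_0)$ is present.

Suppose that all patch marginals satisfy a log-Sobolev inequality $\mathrm{KL}(g\|p_B)\le\frac\Gamma2\mathbb E_g|\nabla\log(g/p_B)|^2$ with a common $\Gamma\ge1$. The same proof then gives (4) with this $\Gamma$ and without the term $10L/M$. In that case $\bar r=O(\varepsilon^{-1}\log\varepsilon^{-1})$ suffices.

**Tests Beyond the Encoder.** The conclusion covers tests that the encoder cannot perform. If an event has data probability at most $e^{-cn}$, its expected probability under $q_t$ is at most $(\varepsilon n+\log2)/(cn)$. The event may involve all pixels.

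**Role of Overlap.** Disjoint tiles would evolve independently and stay independent. Overlapping patches couple all pixels, and Proposition 4.1 is what controls this coupling.

## 5 Masked-Autoencoder Features

We now remove the locality assumption and bound the total error. A *masked view* is $z_i=(x_i,c_i(x_{-i}))\in\mathbb T^d$. It consists of one pixel and an encoding of the image with that pixel masked.

### 5.1 Which Encoders Are Safe?

**Proposition 5.1.** *Let $p$ be smooth and positive, and consider one masked view without augmentation. Then $\dot K\le0$ for all bounded positive $q$ that are smooth in $x_i$ if and only if $p(x_i\mid x_{-i})=p(x_i\mid c_i)$ almost everywhere. In that case, $\dot K=-\mathbb E s_i^2$.*

*Proof.* Let $e=a_i(z_i)-\partial_i\log p(x)$. Then $\mathbb E_p[e\mid z_i]=0$, and the two conditionals agree exactly when $e=0$. If $e=0$, apply (3).

Otherwise, let $u(x_i)=\sin x_i-\mathbb E_p\sin x_i$ and $q=p\,(1+tu-t\lambda u'e)$. For fixed $\lambda$ and small $t$, this is a positive density. The density ratio in the view is $1+tu$, so $s_i=-tu'/(1+tu)$. By (3),
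$$\dot K=t^2\big(\lambda\,\mathbb E_p[u'^2e^2]-\mathbb E_p[u'^2]\big)+O(t^3),$$
which is positive for large $\lambda$ and small $t$. $\square$

The property that makes an encoder safe is thus the one that masked pre-training aims for. Monotonicity alone does not give convergence, since $q$ may stop at a spurious equilibrium. We avoid this by moving the target slowly from noise to data.

### 5.2 Learning in Total Variation

Let $p_{\rm data}$ be any law of $n$ bits, written as $Y\in\{0,\pi\}^n$. Let $p_\theta$ be the law of $x=Y+\sqrt{2\theta}\,\mathcal N(0,I)$ on $\mathbb T^n$. The optimal masked prediction is
$$m^*_{i,\theta}(x_{-i})=\mathbb E[\cos Y_i\mid x_{-i}].$$
For $\varepsilon\in(0,1)$, set $\theta_{\max}=\log(64n/\varepsilon^2)$ and $\theta_{\min}=1/(2\log(4n/\varepsilon))$. The frozen encoder $c_{i,\theta}$ may depend on the noise level. We make two assumptions, for all $i$ and all $\theta\in[\theta_{\min},\theta_{\max}]$.

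- **Sufficiency.** There is an $L$-Lipschitz readout $\psi_{i,\theta}:\mathbb T^{d-1}\to[-1,1]$, with $L\ge 1$, such that $e=m^*_{i,\theta}-\psi_{i,\theta}(c_{i,\theta})$ satisfies $\mathbb E_{p_\theta}\exp(e^2/\eta^2)\le2$.
- **Coverage.** The law of $c_{i,\theta}$ under $p_\theta$ is at least $\delta$ times the uniform law.

The algorithm is not given the readout. Both assumptions concern only noisy data, and say nothing about generated samples.

**Training Loop.** Start from white noise and $\theta=\theta_{\max}$. Repeat until $\theta=\theta_{\min}$:

1. Choose a pixel $i$ uniformly at random.
2. Draw $N$ positives from $p_\theta$ and $N$ negatives from the generator.
3. Apply (1) with the single view $z_i$ and weight one.
4. Decrease $\theta$ by $h\eta/n$.

At inference, evaluate the generator once and round each pixel to $\{0,\pi\}$.

**Theorem 5.2.** *There is an absolute constant $C_0$ such that the following holds. Assume sufficiency with $\eta=(\varepsilon/4n)^{C_0}$, and coverage. Let $Z=4nLAd/(\varepsilon\delta)$. There are $\sigma,\tau,h$ and a batch size $N\le Z^{Cd^2}$ for which the loop ends within $Z^{Cd}$ steps, and the final law $q$ satisfies*
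$$\mathbb E\,\mathrm{KL}(q\|p_{\theta_{\min}})\le\varepsilon^2/2,\qquad\mathbb E\,\mathrm{TV}(\mathrm{round}_\#q,\ p_{\rm data})\le\varepsilon .$$

The proof is in Appendix A.3. The exponents depend only on the dimension $d$ of one view.

### 5.3 Two Instantiations

**A Pre-trained Predictor.** A masked predictor $\hat m_{i,\theta}\in[-1,1]$ gives the one-dimensional context $\arccos\hat m_{i,\theta}$. Coverage can be arranged with auxiliary class labels. With probability one half, a sample has the label "data". Otherwise, its label is a uniform angle $\alpha$, its bits are independent with $\mathbb E\cos Y_i=\cos\alpha$, and its context is $\alpha$. The generator is conditioned on the label, and all labels share one batch.

**Corollary 5.3.** *Let $p_{\rm data}$ be any distribution on $n$ bits. Suppose that $\mathbb E_{p_\theta}\exp((\hat m_{i,\theta}-m^*_{i,\theta})^2/\eta^2)\le2$ for all $i$ and $\theta$, where $\eta=(\varepsilon/8n)^{C_0}$. Then drifting in these two-dimensional views learns $p_{\rm data}$ to expected total variation $\varepsilon$, with batch size and number of steps polynomial in $n/\varepsilon$.*

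The optimal predictor always qualifies. The encoder must depend on the data here, since polynomially many samples cannot determine an arbitrary distribution. In fact $m^*$ determines the score of $p_\theta$, so this encoder holds the same information as a diffusion model.

**No Pre-training.** For spatially mixing data, the raw neighboring pixels can serve as the context. Everything is then learned from the positives.

**Corollary 5.4.** *Let $p_{\rm data}$ be the nearest-neighbor ferromagnetic Ising model on a periodic $D$-dimensional grid, with arbitrary external fields and a fixed inverse temperature below the critical one. Take as context the pixels within distance $O(\log(4n/\varepsilon))$. Then drifting learns $p_{\rm data}$ to expected total variation $\varepsilon$, with batch size and number of steps $\exp(O(\log^{3D+1}(4n/\varepsilon)))$.*

Both corollaries are proved in Appendix A.4.

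## 6 Discussion and Conclusion

We have shown that drifting can learn a high-dimensional distribution from features that do not identify it. The guarantee comes from the training trajectory. The generator starts with no hidden information, and the normalized field creates little along the way.

Several gaps to practice remain. We assume that the generator realizes each update exactly. We add noise to the views, and we omit the second softmax, the drift normalization and the guidance of [1]. Theorem 4.2 requires features that embed their patches, and its bound degrades if training continues indefinitely. Theorem 5.2 changes the procedure further, by masking the encoder's input and adding a curriculum.

We did not prove Theorem 5.2 under a mean-square error assumption on the predictor. That extension would tie generation quality directly to the pre-training loss, and we leave it open.

## A Additional Derivations

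### A.1 The Minibatch Field (Lemma 3.1)

Here $O(\cdot)$ hides factors of the form $(2Ad/\sigma)^{Cd}$. Let $f$ be $\tilde p_j$ or $\tilde q_j$. As a convolution with $\chi$, it satisfies $f\ge\sigma$ and $\|f\|_{C^2}=O(1)$.

**Kernel Moments.** Fix $z$, and write points as $z+u$ with $u\in[-\pi,\pi)^d$. Let $Q=\phi'(z)^\top\phi'(z)$ and
$$k(u)=e^{-\|\phi(z+u)-\phi(z)\|/\tau},\qquad k_0(u)=e^{-|Q^{1/2}u|/\tau}.$$
The two norms lie between $|u|/A$ and $A|u|$, and they differ by at most $A|u|^2/2$. Hence
$$|k-k_0|\le\frac{A|u|^2}{2\tau}e^{-|u|/(A\tau)}.$$
It follows that, for $l=0,1,2$, the $l$-th moments of $k$ on the cube and of $k_0$ on $\mathbb R^d$ differ by $O(\tau^{d+l+1})$. Both total masses have reciprocals $O(\tau^{-d})$.

The law proportional to $e^{-|v|/\tau}$ on $\mathbb R^d$ has mean zero and covariance $(d+1)\tau^2I$. Writing $\langle\cdot\rangle$ for the average weighted by $k$, we get
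$$\langle u\rangle=O(\tau^2),\qquad\langle uu^\top\rangle=(d+1)\tau^2Q^{-1}+O(\tau^3),\qquad\langle|u|^l\rangle=O(\tau^l)\quad(l\le4).$$

**Population Field.** Let $g(u)=\phi'(z)^\top(\phi(z+u)-\phi(z))=Qu+O(|u|^2)$. Expanding $f$ to first order, the pulled-back mean shift is
$$\frac{\langle gf\rangle}{\langle f\rangle}=\langle g\rangle+\frac{\langle gf\rangle-\langle g\rangle\langle f\rangle}{\langle f\rangle}=\langle g\rangle+(d+1)\tau^2\nabla\log f(z)+O(\tau^3).$$
The term $\langle g\rangle$ does not depend on $f$, so it cancels between attraction and repulsion.

**Finite Batch.** Let $\hat P$ and $\hat S$ be the batch means of $kg$ and $k$, with expectations $P$ and $S$. Then $1/S=O(\tau^{-d})$, $|\hat P/\hat S|\le\sup|g|=O(1)$, and
$$\frac{\hat P}{\hat S}-\frac PS=\frac1S\Big[(\hat P-P)-\frac{\hat P}{\hat S}(\hat S-S)\Big].$$
The expected norm of this difference is $O(\tau^{-d}N^{-1/2})$. Dividing by $(d+1)\tau^2$ proves the lemma. $\square$

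We record two consequences. Every batch satisfies $|\widehat U_j|\le CA^2/\tau^2$. If the bound in the lemma is at most $\kappa$, and the weights at each pixel sum to at most one, then differentiating $\chi$ gives
$$|\mathbb E\widehat W_i-W_i|\le\kappa,\qquad|\partial_i(\mathbb E\widehat W_i-W_i)|\le C\kappa/\sigma.\tag{5}$$

### A.2 Local Fields (Theorem 4.2)

**Boundary Estimates.** For a cube $B$ of side $r$ and $i\in B$, let $\ell_i=\sum_{i'\notin B}J(i-i')\le L$. A shift by $u$ moves at most $|u|_1r^{D-1}$ pixels out of $B$, so $\sum_{i\in B}\ell_i\le L|B|/r$.

Changing the pixels outside $B$ changes $\partial_i\log p$ by at most $\pi\ell_i$. The marginal $p_B$ satisfies $\nabla\log p_B=\mathbb E_p[\nabla_B\log p\mid x_B]$. Therefore
$$|\nabla\log p_B(x_B)-\nabla_B\log p(x)|^2\le\pi^2L^2|B|/r.\tag{6}$$

Consider the conditional densities of $x_B$ given two outside configurations. Their log-ratio has oscillation at most $\pi^2\sum_i\ell_i$, and it vanishes somewhere. Conditioning on fewer pixels takes mixtures of these densities. So for any sets $E,E'$ disjoint from $B$,
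$$\big|\log p(x_B\mid x_E)-\log p(x_B\mid x_{E'})\big|\le\pi^2L|B|/r.\tag{7}$$
Apply (7) to the chain rule for a tiling of the grid by cubes of side $r$. Averaging over the $r^D$ offsets and over $r$ gives
$$\Big|\sum_Bw_B\log p_B(x_B)-\log p(x)\Big|\le\pi^2Ln/\bar r.\tag{8}$$

**Small Augmentation.** The first derivatives of $\log p_B$ are bounded by $L$. Its second derivatives are a conditional mean plus a conditional covariance, and are bounded by $L+L^2$. Also $|\log p_B|\le\pi L|B|$.

As $\sigma\to0$, it follows that $a_B\to\nabla\log p_B$ uniformly. Moreover, adding $\xi$ to the argument changes $\log p_B$ and its gradient by $o(1)$ in mean square. These limits are uniform over the argument, over $n$, and over $L$-local $p$. Since $\sum_Bw_B\le n$, (6) gives, for small $\sigma$,
$$\Omega\le10L^2n/\bar r.\tag{9}$$

**A Log-Sobolev Inequality with Defect.** We use the following standard fact [19]. If $\log\rho$ has oscillation at most $\omega_0$ on a torus $\mathbb T^d$, then
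$$\mathrm{KL}(g\|\rho)\le\tfrac12e^{\omega_0}\,\mathbb E_g|\nabla\log(g/\rho)|^2 .$$
It combines the log-Sobolev inequality on the circle, tensorization, and the Holley–Stroock perturbation lemma.

We claim that every smooth positive density $g$ on a patch $B$ satisfies
$$\mathrm{KL}(g\|p_B)\le\frac\Gamma2\,\mathbb E_g|\nabla\log(g/p_B)|^2+\frac{\pi^2L|B|}M.\tag{10}$$
If $B$ has side at most $M$, the fact applies directly. Otherwise, split $B$ into cubes $F$ of side $M$. Conditioning reduces entropy, so $H(g)\ge\sum_FH_g(x_F\mid x_{B\setminus F})$. By the chain rule and (7),
$$\log p_B\ge\sum_F\log p(x_F\mid x_{B\setminus F})-\pi^2L|B|/M .$$
Together these give
$$\mathrm{KL}(g\|p_B)\le\sum_F\mathbb E_g\,\mathrm{KL}\big(g(\cdot\mid x_{B\setminus F})\,\big\|\,p(\cdot\mid x_{B\setminus F})\big)+\pi^2L|B|/M .$$
Each conditional density of $p$ has log-derivatives bounded by $L$, and hence log-oscillation at most $\pi LM^D$. Apply the fact to each term. The conditional Fisher informations sum to the full one, which proves (10).

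**Decomposing the Error.** Let $I(q)=\sum_Bw_B\mathbb E|s_B|^2$. By the definition of $G$,
$$K=G+\sum_Bw_B\mathrm{KL}(\tilde q_B\|p_B)+\mathbb E\Big[\sum_Bw_B\log p_B(x_B+\xi)-\log p(x)\Big].$$
By (8), the last term is at most $\pi^2Ln/\bar r+o(1)n$. For the middle term, use (10) and $\mathbb E|b_B-\nabla\log p_B|^2\le2\mathbb E|s_B|^2+o(1)$. For small $\sigma$, every $q$ then satisfies
$$K(q)\le G(q)+\Gamma I(q)+n\beta,\qquad\beta=10L(1/M+1/\bar r).\tag{11}$$
We fix a $\sigma$ for which (9) and (11) hold.

**One Training Step.** Since $\sum_{B\ni i}w_B=1$, there is a constant $R$, independent of $n$ and of the batch, that bounds $|\widehat W_i|$ and the absolute row and column sums of the Jacobian $\widehat W'$. For $hR\le1/2$, the map $x\mapsto x+h\widehat W(x)$ is a diffeomorphism. Let $q^+$ be the image of $q$. Then
$$H(q^+)=H(q)+\mathbb E_q\log\det(\mathrm{Id}+h\widehat W')=H(q)+h\,\mathbb E_q\operatorname{div}\widehat W+O(nh^2),$$
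$$\mathbb E_{q^+}\log p=\mathbb E_q\log p+h\,\mathbb E_q[\widehat W\cdot\nabla\log p]+O(nh^2),$$
$$H(\tilde q_B^+)=H(\tilde q_B)-h\,\mathbb E[\widehat W_B(x)\cdot b_B]+O(h^2).$$
The first line uses $\|\widehat W'\|\le R$, and the second uses $\|\nabla^2\log p\|\le L$. For the third, $\tilde q_B^+(z)=\mathbb E_q\chi(z-x_B-h\widehat W_B(x))$ is at least $\sigma$ and has bounded first and second derivatives in $h$. No implied constant depends on $n$, $q$ or the batch.

The first-order terms are linear in $\widehat W$. Take the expectation over the batch and replace $\mathbb E\widehat W$ by $W$. By (5), this costs $nh\kappa$ times a constant depending only on $\sigma$, $L$ and the patch sizes.

Set $\omega=11L^2/\bar r$. Choose $\kappa$ small, then $\tau$ and $N$ by Lemma 3.1, and then $h$ small. Equation (3) implies $\dot K\le-I/2+\Omega/2$. Together with Proposition 4.1 and (9), this yields
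$$\mathbb E[G(q^+)\mid q]\le G(q)+\frac{hn\omega}4,\qquad\mathbb E[K(q^+)\mid q]\le K(q)-\frac h2I(q)+\frac{hn\omega}2.\tag{12}$$

**Iteration.** Up to time $T$, the first inequality gives $\mathbb EG(q_t)\le G(q_0)+n\omega T/4$. Let $k_t=\mathbb EK(q_t)/n$. Inserting (11) into the second inequality,
$$k_{t+1}\le\Big(1-\frac h{2\Gamma}\Big)k_t+\frac h{2\Gamma}\Big(\frac{G(q_0)}n+\frac{\omega T}4+\beta+\Gamma\omega\Big).$$
Iterating proves (4).

For white noise, $G(q_0)=0$. Also $K(q_0)\le\pi Ln$, because $\log p$ vanishes somewhere. Take $M\ge30L/\varepsilon$, stop at the first step with $T\ge T_0=2\Gamma\log(3\pi L/\varepsilon)$, and let $r_0=33L^2(T_0+\Gamma+2)/\varepsilon$. Each of the last three terms in (4) is then at most $\varepsilon/3$. $\square$

### A.3 Masked Views (Theorem 5.2)

**The Moving Target.** Let $\gamma_\theta(x)=1+2\sum_{l\ge1}e^{-l^2\theta}\cos lx$ be the heat kernel on $\mathbb T$, and define
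$$\rho_m(x)=\tfrac{1+m}2\gamma_\theta(x)+\tfrac{1-m}2\gamma_\theta(x-\pi),\qquad g=\rho_m'/\rho_m,\qquad v=\rho_m''/\rho_m=\partial_xg+g^2 .$$
Under $p_\theta$, the conditional density of $x_i$ given $x_{-i}$ is $\rho_{m^*_i}$. Since $\partial_\theta p_\theta=\Delta p_\theta$,
$$\partial_i\log p_\theta=g_i^*:=g(x_i,m_i^*),\qquad\partial_\theta\log p_\theta=\sum_iv_i^*,\quad v_i^*:=v(x_i,m_i^*).$$

For $\theta\ge\theta_{\min}$, both $1/\gamma_\theta$ and the derivatives of $\gamma_\theta$ up to order four are at most $e^{C/\theta_{\min}}$. So there is $R$, with $1\le R\le(4n/\varepsilon)^C$, that bounds the following:

- $1/\gamma_\theta$, and $|\gamma_\theta^{(l)}/\gamma_\theta|$ for $l\le4$;
- $|g|$ and $|v|$, and their Lipschitz constants in $x$ and in $m$.

As $p_\theta$ is a mixture of products of heat kernels, the second derivatives of $\log p_\theta$ in $(x_i,\theta)$ are at most $Cn^2R^2$.

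**Feature Errors.** Fix $i$, $\theta$ and $q$. Let $K=\mathrm{KL}(q\|p_\theta)$ and $\zeta=\eta\sqrt{K+1}$. Write $\tilde z=z+\xi$ for the augmented view, and $\|\cdot\|$ for the $L^2$ norm over $x\sim q$ and $\xi$.

Let $\bar e(\tilde z)=\mathbb E_{p_\theta}[\,|e|\mid\tilde z]$. By Jensen's inequality, $\mathbb E_{p_\theta}\exp(\bar e^2/\eta^2)\le2$. The entropy inequality $\mathbb E_qF\le K+\log\mathbb E_{p_\theta}e^F$ then gives
$$\|e\|\le\zeta,\qquad\|\bar e\|\le\zeta .$$

For a view $z=(x,c)$, define $\hat g(z)=g(x,\psi(c))$ and $\hat v(z)=v(x,\psi(c))$. Choose
$$\sigma=\frac{\eta^2\delta}{8R^2(1+L\sqrt d)}.$$
When $\xi$ comes from the bump, it changes $\hat g$ and $\hat v$ by at most $R(1+L\sqrt d)\sigma$. When $\xi$ is uniform, it changes them by at most $2R$.

The uniform case has probability $\sigma$. Coverage implies $\tilde p_i\ge\delta/R$, so its conditional probability given $\tilde z$ under $p_\theta$ is at most $\sigma R/\delta$. Hence
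$$\|\hat g(\tilde z)-\hat g(z)\|\le\eta,\qquad\|\hat v(\tilde z)-\hat v(z)\|\le\eta,\qquad\big|\mathbb E_{p_\theta}[\hat g(z)\mid\tilde z]-\hat g(\tilde z)\big|\le\eta .$$
Integration by parts in $x_i$ shows that $a_i(\tilde z)=\mathbb E_{p_\theta}[g_i^*\mid\tilde z]$. Also $|g_i^*-\hat g(z)|$ and $|v_i^*-\hat v(z)|$ are at most $R|e|$. We conclude that
$$\|g_i^*-\hat g(\tilde z)\|,\quad\|v_i^*-\hat v(\tilde z)\|,\quad\|a_i-\hat g(\tilde z)\|\ \le\ 2R\zeta.\tag{13}$$

**Drift Compensates the Curriculum.** By (3) and (13), drifting pixel $i$ changes $K$ at the rate
$$\dot K_i\le-\|s_i\|^2+4R\zeta\|s_i\| .$$
Lowering $\theta$ at unit speed changes $K$ at the rate $\sum_i\mathbb E_qv_i^*$. This cost can be read off the views. Integrating by parts against $\tilde q_i$,
$$\mathbb E\,\hat v(\tilde z)=\mathbb E[\hat g(\hat g-b_i)]=\mathbb E[\hat gs_i]+\mathbb E[\hat g(\hat g-a_i)].$$
By (13), $\mathbb E_qv_i^*\le R\|s_i\|+4R^2\zeta$. Since $\eta\le\zeta$,
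$$\dot K_i+\eta\,\mathbb E_qv_i^*\le-\|s_i\|^2+5R\zeta\|s_i\|+4R^2\zeta^2\le11R^2\eta^2(K+1).\tag{14}$$

**One Training Step.** Both $|\widehat W_i|$ and $|\partial_i\widehat W_i|$ are at most $R_1=CA^2/(\sigma\tau^2)$. For $hR_1\le1/2$, the update is a diffeomorphism of the circle for each fixed $x_{-i}$. Thus
$$H(q^+)=H(q)+\mathbb E_q\log(1+h\,\partial_i\widehat W_i),$$
with no regularity required of the context.

Let $K^+=\mathrm{KL}(q^+\|p_{\theta-h\eta/n})$. Expand to second order in $h$, average over the pixel and the batch, and use (5):
$$\mathbb E[K^+\mid q]\le K+\frac hn\sum_i\big(\dot K_i+\eta\,\mathbb E_qv_i^*\big)+h\kappa\Big(\frac C\sigma+R\Big)+Ch^2n^2R^2R_1^2 .$$
Choose $\kappa\ge Z^{-C}$ so that the third term is at most $h\eta^2/2$. Lemma 3.1 achieves this with $\tau\ge Z^{-Cd}$ and $N\le Z^{Cd^2}$. Then choose $h\ge Z^{-Cd}$ so that the last term is at most $h\eta^2/2$ and the number of steps, $n(\theta_{\max}-\theta_{\min})/(h\eta)$, is an integer. By (14),
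$$\mathbb E[K^++1\mid q]\le(1+12hR^2\eta^2)(K+1).$$

**Iteration.** Since $\gamma_{\theta_{\max}}\ge1-3e^{-\theta_{\max}}$, white noise has $K\le6ne^{-\theta_{\max}}\le\varepsilon^2/8$. At the end of training,
$$\mathbb EK+1\le(1+\varepsilon^2/8)\exp(12nR^2\theta_{\max}\eta).$$
For a large absolute constant $C_0$, the exponent is at most $\varepsilon^2/8$. So $\mathbb EK\le\varepsilon^2/2$.

Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(q,p_{\theta_{\min}})\le\varepsilon/2$. Rounding a sample of $p_{\theta_{\min}}$ recovers all its bits except with probability $2n\exp(-\pi^2/(16\theta_{\min}))\le\varepsilon/2$. $\square$

### A.4 The Two Instantiations

**Corollary 5.3.** In Appendix A.3, treat the label as one more visible coordinate, which is never moved or noised. It has the same law under $p_\theta$ and $q$, and entropies and densities are taken conditionally on it. Every step of the proof is unchanged.

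The readout is $\psi=\cos$, and $e=0$ on auxiliary labels, so sufficiency holds with $L=1$. The auxiliary labels give coverage with $\delta=1/2$. Apply Theorem 5.2 with $d=2$, $A=2$ and accuracy $\varepsilon/2$. Conditioning on the label "data" at most doubles the total variation. $\square$

**Corollary 5.4.** Let $c$ list the pixels other than $i$ in the box of radius $r$ around $i$, and let $\psi(c)=\mathbb E[\cos Y_i\mid c]$. If the box covers the grid, then $e=0$.

Otherwise, note that given $x_{-i}$, the spins $\cos Y$ form an Ising model with the same couplings and modified external fields. By monotonicity, $m_i^*$ lies between the magnetizations at $i$ for minus and plus boundary conditions on the box. Both depend only on $c$, so $\psi(c)$ lies in the same interval.

We use two published results. For a ferromagnetic Ising model, the gap between these magnetizations under arbitrary external fields is at most the gap at zero field [20]. Below the critical inverse temperature, the zero-field gap decays exponentially in $r$ [21]. Hence some $r=O(\log(4n/\varepsilon))$ gives $|e|\le\eta/2$, which implies sufficiency.

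Each partial derivative of $\psi$ is a conditional covariance of $\cos Y_i$ with a value of $\gamma_\theta'/\gamma_\theta$, so we may take $L=R\sqrt d$. The density of $c$ is at least $\delta=R^{-d}$. Thus $d=O(\log^D(4n/\varepsilon))$ and $\log Z=O(d\log(4n/\varepsilon))$. Theorem 5.2 with $A=2$ gives the stated bound. $\square$
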